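# How Small Can the Cache Be? Lower Bounds for One-Pass Sampling in $k$-medoids Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms for $k$-medoids clustering, such as BanditPAM++, cache distances and reuse them in later swaps. On $n$ points of diameter 1, if each of $T$ swaps is best by a margin $\Delta$, one table of $O(n\log n/\Delta^2)$ distances serves all the swaps. Sampling afresh pays this price $T$ times. We show that a much smaller cache cannot give the same saving, whatever its encoding or replacement policy. Our bounds apply to *one-pass* algorithms, which visit at most $n/(T\log n)$ random reference points once each and keep only their cache.

Let the cache have $\varepsilon n/\Delta^2\ge n\log n$ bits, let $\Delta$ be small, and let $k\le T\le\Delta\sqrt n/\log^2n$. For infinitely many constants $k$, finding the best swap for $T$ successively supplied medoid sets requires $\Omega\big(n\Delta^{-2}\min\{T,\varepsilon^{-(k-1)/6}\}\big)$ distance computations. If $T\Delta$ is also small, then for infinitely many constants $k$, returning the medoids that PAM reaches after $T$ swaps requires $\Omega\big(n\Delta^{-2}\min\{T,\varepsilon^{-1/2+O(1/k)}\}\big)$. Hence, when $T\gg\log n$, the table is within polylogarithmic factors of the smallest one-pass cache that achieves its cost.

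## 1 Introduction

In $k$-medoids clustering, a dataset $\mathcal X$ of $n$ points is summarized by $k$ of its own points. A set of medoids $M$ is judged by its loss

$$L(M)=\frac1n\sum_{s\in\mathcal X}\min_{x\in M}d(x,s).$$

The standard heuristic, PAM [3], chooses medoids greedily and then improves them by swaps. Distances can be expensive to evaluate, so BanditPAM [2] estimates the effect of each move from randomly drawn *reference points* $s$.

Tiwari et al. [1] observed that the same reference points can serve every step. Their algorithm, BanditPAM++, keeps the resulting distances in a Permutation-Invariant Cache. A cache that holds enough reference points for one step makes the later steps free of distance computations. But one step needs about $\log n/\Delta^2$ reference points, where $\Delta$ is the gap between the best move and the others. The experiments in [1] store at most 1,000 distances per point.

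Storing raw distances may look wasteful. A cache could hold sketches, hashes, or running estimates for swaps that might be needed later. It could also be refined throughout the run, during which the algorithm sees far more data than it can store. We ask how much these improvements can gain.

**Contributions:** We prove two tradeoffs between cache size and distance computations for one-pass algorithms, with constant $k$ and the parameter ranges of Section 3. The cache contents are unrestricted, and the hard datasets are metrics.

- Theorem 1 concerns the SWAP subroutine, called on $T$ successive medoid sets. A cache below order $(n/\Delta^2)\,T^{-6/(k-1)}$ bits forces $\Omega(Tn/\Delta^2)$ distance computations. Up to a logarithm, this is the cost of reusing nothing.
- Theorem 2 concerns a whole run of PAM, of which only the final medoids must be returned. The same cost is forced below order $(n/\Delta^2)\,T^{-2-O(1/k)}$ bits.

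## 2 Related Work

The closest upper bounds are BanditPAM++ [1] and OneBatchPAM [4]. The latter stores one batch of $O(\log(Tn)/\Delta^2)$ reference points, for a related notion of gap. Its authors note that this saves a factor $T$ at the price of memory. Proposition 1 below restates these ideas in our model.

For a single best-arm problem, the $\Omega(n/\Delta^2)$ lower bound is classical [6]. Baharav and Tse [5] discuss the difficulty of extending such bounds to shared reference points. Memory limits within a single bandit problem have also been studied, for example in [14]. We know of no earlier lower bound on the distance computations of PAM swaps in terms of cache size.

Our technique belongs to the work on memory–sample tradeoffs that followed Raz [7]. Garg, Kothari, Liu and Raz [9] showed that learning an $N$-bit parity with bias $\theta$ takes $\Omega(N^2/\theta)$ memory or exponentially many samples. Two recent papers [10, 11] obtain the optimal $\Omega(N^2/\theta^2)$, and [10] also treats sparse parities. Dagan and Shamir [12] prove tradeoffs for detecting very weak correlations, and [13] treats other planted structures.

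We therefore do not claim the inverse-square dependence on the bias as new. Those results count whole samples and concern a single hidden object. We must count individual distances, and we must show that the cost is paid $T$ times even though each answer unlocks the next. Lemma 2 is designed for this purpose. Its proof borrows the truncation of likelihood ratios from [8] and a selection-bias estimate in the style of [16]. Our chained instance is inspired by hidden pointer chasing [15].

## 3 Preliminaries and Background

**Notation:** The distance $d$ is a metric bounded by 1. We fix $r\in\{8,12,16,\dots\}$, and $k$ is either $r+1$ or $2r+2$. The letters $c$ and $C$ denote small and large positive constants that depend only on $r$. For signs $\xi(x)\in\{\pm1\}$, write $\chi_W(\xi)=\prod_{x\in W}\xi(x)$. Throughout, $n$ is sufficiently large and

$$T\ge k,\qquad T\log^2n\le\Delta\sqrt n. \tag{1}$$

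**Partitioning Around Medoids (PAM):** BUILD adds, $k$ times, the point that gives the smallest loss. SWAP then repeatedly makes the best exchange of a medoid for a nonmedoid. As in [1], the number of swaps is capped at $T$. A step is *$\Delta$-separated* if its best move gives a loss at least $\Delta$ below that of every other move. For a swap, the new loss must also be at least $\Delta$ below the current one.

We study two tasks, each to be solved with probability at least $2/3$.

- *Swap queries.* The algorithm receives $T$ medoid sets, each with a $\Delta$-separated best swap. It must report that swap before it receives the next set.
- *Reproducing PAM.* The BUILD steps and the first $T$ swaps are $\Delta$-separated. The algorithm must return the resulting medoids, by any method.

**One-pass algorithms:** Let $s_1,s_2,\dots$ be a uniformly random ordering of $\mathcal X$. In round $j$, the algorithm may evaluate $d(x,s_j)$ for any adaptively chosen points $x$. It has at most $J=\lfloor n/(T\log n)\rfloor$ rounds, and swap queries arrive between rounds. It makes at most $Q$ evaluations in total.

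Between rounds, the algorithm keeps an arbitrary string of $S$ bits, its *cache*. Computation and scratch space within a round are unlimited. The ordering, the round number and the algorithm's random string can be read for free. We always grant $S\ge n\log n$, the order of space needed for one running sum per point, and define the *relative cache size*

$$\varepsilon=S\Delta^2/n .$$

The model includes the caching scheme of [1] with two adjustments. Cached distances are computed when their reference point is first visited, and samples beyond the cache come from new reference points. The model does not allow recomputing an uncached distance to an old reference point.

**Proposition 1.** *For some $m=O(\log n/\Delta^2)$, both tasks have one-pass algorithms with*

1. *$Q=nm$ and $S=O(nm\log(2/\Delta))$;*
2. *$Q=O(Tnm)$ and $S=O(n\log n)$.*

All proofs are in the Appendix.

## 4 Hard Instances: Hiding Swaps in Noisy Parities

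Our datasets consist of *candidates* and *clients*. Two candidates are at distance $1/2$, and two clients are at distance 1. A candidate is at distance $1/2$ from the clients that it *covers* and at distance 1 from the others. Every such choice is a metric.

Candidates come in groups of size $2N$, where $N=\lfloor n/(20r)\rfloor$, with $O(T)$ extra candidates. All other points are clients, generated independently from one distribution. Each client has a sign $\xi(x)$ for every candidate $x$. The signs are uniform, except that their products over certain sets, called *windows*, have bias of magnitude $\theta=C\Delta$.

A window consists of a *key* of $r$ candidates and one *target*. Once the key is known, finding the target is an ordinary best-arm problem. Until then, the algorithm does not know which statistics are worth keeping.

### 4.1 Independent Windows

Let $k=r+1$. Take $k$ groups and one extra candidate $z$. Choose $T$ disjoint windows $W_t=K_t\cup\{y_t\}$ uniformly at random. The key $K_t$ has one point in each of the first $r$ groups, and $y_t$ lies in the last group.

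A client's signs have density $\prod_t(1-\theta\chi_{W_t})$ relative to the uniform distribution. Candidate $x$ covers the client if $\xi(x)=-1$. The $t$-th query is $K_t\cup\{z\}$.

### 4.2 Chained Windows

To make PAM generate its own queries, we let the targets of one phase form the key of the next. Two further medoids act as a clock that keeps the loss decreasing.

**Slots and keys.** Let $k=2r+2$, $\theta T\le1$, and $1\le P\le T/(r+2)$. Take groups $G_{u,i}$ for $u\in\mathbb Z_4$ and $i\in[r]$. Partition the candidates into $k$ *slots*:

- slot $(b,i)$ is $G_{b,i}\cup G_{b+2,i}$, for $b\in\{0,1\}$ and $i\in[r]$;
- two *clock* slots each contain extra candidates numbered $0,\dots,T$.

A set is *full* if it consists of one candidate from each slot. Its *pattern* records the groups of its $2r$ non-clock points and its two clock numbers.

For $-1\le t\le P$, choose disjoint keys $K_t=\{y_{t,1},\dots,y_{t,r}\}$ with $y_{t,i}\in G_{t\bmod4,\,i}$. The keys $K_{-1},K_0$ are fixed, and the others are uniformly random. The windows of *phase* $t\in[P]$ are $W_{t,i}=K_{t-1}\cup\{y_{t,i}\}$. Let $D_{u,i}$ be the sign distribution with density

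$$\prod_{t\in[P],\ t\equiv u\ (\mathrm{mod}\ 4)}\big(1+\theta\chi_{W_{t,i}}\big).$$

The windows in this product are disjoint. Consecutive phases never appear in the same product.

**The intended run.** Let $M_0$ consist of $K_{-1}$, $K_0$ and both clocks at 0. Phase $t$ replaces $y_{t-2,i}$ by $y_{t,i}$ for $i=1,\dots,r$. It then advances the first clock by one, and then the second. After phase $P$, the clocks continue to advance alternately. This defines $M_0,\dots,M_T$, with $K_P\subset M_T$.

**The score.** Suppose a full set $M$ uses the groups that are held just after the $i$-th swap of a phase $t\equiv u \pmod 4$, where $i\in[r]$. These groups determine $(u,i)$. Let $W(M)$ consist of the points of $M$ in the $r$ slots $((u-1)\bmod2,\cdot)$ and in slot $(u\bmod2,i)$. Put $\Gamma(M)=\mathbb E_{D_{u,i}}\chi_{W(M)}$. This equals $\theta$ if $W(M)$ is a window, and 0 otherwise. For all other full sets, put $\Gamma(M)=0$. Define

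$$\Phi(M)=\Gamma(M)+\sum_{\tau=0}^T(1+\theta\tau)\,\mathbf 1[M\text{ has the pattern of }M_\tau].$$

There are $\nu\le C$ random functions $g_e$ from candidates to $[-1,1]$ such that, on full sets,

$$\Phi(M)=\sum_{e=1}^{\nu}\mathbb E\prod_{x\in M}g_e(x). \tag{2}$$

Each term selects a list of groups by vanishing on all other groups.

- For $\Gamma$, use one term per pair $(u,i)$. Draw $\xi\sim D_{u,i}$, and use $\xi(x)$ in the slots of $W(M)$ and 1 elsewhere.
- For the sum over $\tau$, use two terms per list of groups and clock difference $b\in\{0,1\}$. Draw independent uniform signs $h(0),\dots,h(T+1)$. Give clock numbers $\alpha$ and $\beta$ the factors $f(\alpha)h(\alpha)$ and $h(\beta+b)$, and use 1 elsewhere. The expectation is $f(\alpha)\mathbf 1[\alpha=\beta+b]$. If the groups and the clocks $(\alpha,\alpha-b)$ form the pattern of $M_\tau$, take $f(\alpha)=1$ in one term and $f(\alpha)=\theta\tau$ in the other. Otherwise take $f(\alpha)=0$.

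**The clients.** Number the slots $1,\dots,k$, with the second clock last. A client's type is drawn with probability proportional to the following weights.

- *Main*, weight 1. Draw $e\in[\nu]$ uniformly, then $g_e$, and independently draw uniform signs $\sigma_1,\dots,\sigma_k$ conditioned to have product $-1$. A candidate $x$ in slot $w$ fails to cover the client with probability $(1+\sigma_wg_e(x))/2$, independently of the others.
- *Anchor $w$*, for $w\le k$, weight $2k(k+1-w)$. It is covered exactly by the candidates in slot $w$.
- *Starter $w$*, for $w<k$, weight 1. It is covered exactly by the point of $M_0$ in slot $w$ and by the candidates in slot $k$.

**Lemma 1.** *For a suitable $\theta=C\Delta\le 1$, the following hold with probability $1-o(1)$. With independent windows, every query is $\Delta$-separated, and its best swap replaces $z$ by $y_t$. With chained windows, BUILD returns $M_0$, SWAP visits $M_1,\dots,M_T$, and all these steps are $\Delta$-separated.*

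## 5 Analysis of Bounded Caches

We first show that a small cache retains almost nothing about a window whose key is unknown.

Consider a *program* that runs for $J\le N$ rounds. It has states $v_j\in\{0,1\}^{S'}$, with $v_0$ fixed. Round $j$ offers signs $\xi_j(i,x)$ for $i\in[r]$ and $x\in[N]$.

In each round, the program first tosses fresh coins. These coins, $j$ and $v_{j-1}$ determine a number $\theta_j\in[-\theta,\theta]$. The program then reads signs adaptively and computes $v_j$ from $j$, $v_{j-1}$, the coins and the signs read. It reads at most $Q$ signs in total.

Under $\mathbb P_0$ the signs are independent and uniform. For a key $a\in[N]^r$, let $\chi_a(\xi_j)=\prod_i\xi_j(i,a_i)$. Under $\mathbb P_a$, the signs of round $j$ have conditional density $1+\theta_j\chi_a$. We write $\operatorname{avg}_a$ for the uniform average over keys.

**Lemma 2.** *Let $S'\ge N$, $0<\delta\le1$, and $\eta:=\theta^2S'/N\le\delta^2/64$. Using extra coins, one can define a failure event $F$ such that, for all $a,j,v$,*

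$$\mathbb P_a(v_j=v,\ F^c)\le(1+\delta)\,\mathbb P_0(v_j=v),$$

*and*

$$\operatorname{avg}_a\mathbb P_a(F)\le\frac C\delta\left[\frac{\theta^2Q}{N}\Big(\frac\eta{\delta^2}\Big)^{r/6}+\theta^2\right].$$

Here $\theta^2Q/N$ is roughly the number of best-arm searches that the program can afford. It may be large, so the signs read may well determine the key. The lemma says that this evidence does not accumulate in the state.

**Theorem 1.** *Let $k=r+1$ and $\Delta\le c$, and assume (1). Every one-pass algorithm for swap queries with relative cache size $\varepsilon$ satisfies*

$$Q\ \ge\ c\,\frac n{\Delta^2}\,\min\big\{T,\ \varepsilon^{-r/6}\big\}.$$

In a run of PAM, the keys are encoded in the data rather than supplied from outside. An algorithm might therefore look ahead or skip to the end. The next theorem limits both strategies.

**Theorem 2.** *Let $k=2r+2$ and $T\Delta\le c$, and assume (1). Every one-pass algorithm that reproduces PAM with relative cache size $\varepsilon$ satisfies*

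$$Q\ \ge\ c\,\frac n{\Delta^2}\,\min\big\{T,\ \varepsilon^{-r/(2r+18)}\big\}.$$

**Size of the cache:** Suppose $T/\log n\to\infty$. In either task, achieving the cost $O(n\log n/\Delta^2)$ of the full table requires $S=\Omega(n/(\Delta^2\log^5n))$. Proposition 1 achieves that cost with $S=O(n\log^2n/\Delta^2)$.

For a concrete case, take $\Delta=n^{-1/4}$, $T=\lceil n^{1/20}\rceil$ and $r=36$. The full table has about $n^{1.5}$ entries and saves a factor of order $T$. A cache of $n^{1.49}$ bits saves at most a logarithmic factor on swap queries. A cache of $n^{1.37}$ bits saves at most a logarithmic factor in reproducing PAM.

**Note on assumptions:** The instances have bounded rewards, and every suboptimal move has gap at least $\Delta$. Under (1), each step needs only $o(n)$ reference points, so the bounds do not come from a fallback to brute force. The condition $T\Delta\le c$ is necessary up to its constant, because $T$ separated swaps lower the loss by at least $T\Delta$.

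## 6 Conclusions and Limitations

For one-pass algorithms in the stated ranges, caching raw distances as in BanditPAM++ uses nearly the least memory that achieves its worst-case cost. No encoding of polynomially smaller size matches it when $T\gg\log n$.

The main limitation is the one-pass condition. Without it, Theorem 2 would give a polynomially superlinear time lower bound for running PAM on a read-only table with limited memory. Known techniques for explicit problems with short outputs give only about a logarithmic factor [17]. Our constants also deteriorate with $k$, so the results are informative only when $T$ is large in terms of $k$. Finally, we do not claim that the exponents of $\varepsilon$ are optimal. In particular, we do not know whether the exponent in Theorem 2 can grow with $k$ as it does in Theorem 1.

# Appendix

## A Proofs of Proposition 1 and Lemma 1

**Proof of Proposition 1.** Apply Hoeffding's inequality for sampling without replacement, with a union bound over all sets of at most $k$ medoids. With probability at least $1-n^{-2}$, a batch of $m=O(\log n/\Delta^2)$ reference points estimates all their losses within $\Delta/4$. Rounding distances to multiples of $\Delta/8$ keeps the total error below $\Delta/2$. Every separated step is then decided correctly.

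The first algorithm stores all rounded distances to one batch. The second uses a new batch for each step and keeps $O(kn)$ running sums. By (1), $(k+T)m\le J$. ∎

**Proof of Lemma 1.** Let $\kappa\ge1/2$ be the fraction of clients. Let $U(M)$ be the probability that no candidate in $M$ covers a random client. By Hoeffding's inequality and (1), with probability $1-o(1)$,

$$L(M)=\tfrac12+\tfrac\kappa2U(M)\pm o(\Delta)$$

for all sets $M$ of at most $k$ points that contain a candidate. Distances from medoids to themselves contribute only $O(k/n)$. It therefore suffices to find margins of $c\theta$ in $U$.

*Independent windows.* For a set of $k$ candidates, $U(M)=2^{-k}(1-\theta)$ if $M$ is a window, and $U(M)=2^{-k}$ otherwise. A set with only $k-1$ candidates has $U(M)=2^{1-k}$. The only window within one swap of $K_t\cup\{z\}$ is $W_t$.

*Chained windows.* We first check that the patterns of $M_\tau$ and $M_{\tau'}$ differ in at least two slots when $|\tau-\tau'|\ge2$. This is clear if both clocks move in between. Otherwise there is at most one clock move, and it is at an end of the interval, because clock moves come in adjacent pairs. The other moves then belong to one phase. So all the moves change different slots.

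Next, $\Phi(M_{\tau+1})=1+\theta(\tau+2)$. Every other full set within one swap of $M_\tau$, including $M_\tau$, has score at most $1+\theta(\tau+1)$. Indeed, such a set falls into one of three cases:

- It has none of the intended patterns, so its score is at most $\theta$.
- It has the pattern of some $M_{\tau'}$ with $\tau'\le\tau$.
- It has the pattern of $M_{\tau+1}$ and the wrong target, so $\Gamma=0$.

Any $k-1$ of the signs $\sigma_w$ are independent and uniform. Hence $j<k$ candidates in distinct slots miss a main client with probability $2^{-j}$. By (2), a full set misses it with probability $2^{-k}(1-\Phi(M)/\nu)$.

Full sets cover all anchors and starters. A swap that empties a slot loses anchor weight at least $2k$ and gains weight at most 1. So the best swap from $M_\tau$ leads to $M_{\tau+1}$, with margin $c\theta$.

For BUILD, suppose the points of $M_0$ in slots $1,\dots,w-1$ have been chosen. A candidate in slot $w$ gains weight at least $2k(k+1-w)$. Any other candidate gains at most $2k(k-w)+k$. If $w<k$, the candidates in slot $w$ tie on main clients, and starter $w$ selects the point of $M_0$. If $w=k$, then $\Phi(M_0)\ge1$, while every other choice in that slot has score at most $\theta$.

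Finally, a client is a worse first medoid than any candidate by a constant. It is no closer to the other candidates, and it is at distance 1 from all other clients. Thus every BUILD step has a constant margin. ∎

## B Proof of Lemma 2

Note that $\theta\le\sqrt\eta\le\delta/8$. Define clipped likelihood ratios, each a function of the current state, by $R_0(a)=1$ and

$$\tilde R_j(a)=\mathbb E_0\big[R_{j-1}(a)(1+\theta_j\chi_a(\xi_j))\mid v_j\big],\qquad R_j(a)=\min\{\tilde R_j(a),1+\delta\}.$$

Under $\mathbb P_a$, declare failure after round $j$ with probability $1-R_j(a)/\tilde R_j(a)$. By induction, the probability of being in state $v$ after round $j$ with no failure so far is $R_j(a)\,\mathbb P_0(v_j=v)$. This proves the first claim and gives

$$\mathbb P_a(F)=\sum_j\mathbb E_0\big[\tilde R_j(a)-R_j(a)\big]. \tag{3}$$

Given $v_u$, later states are independent of rounds $1,\dots,u$. We may therefore condition each step of the recursion on $v_j$ and telescope:

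$$R_j(a)-1\le\mathbb E_0\Big[\sum_{u\le j}\theta_uR_{u-1}(a)\chi_a(\xi_u)\ \Big|\ v_j\Big]. \tag{4}$$

**Step 1: a moment bound.** Let $p=r/2$, an even integer. Fix a coordinate $i\in[r]$ and a value $y\in[N]$. Write a key with $a_i=y$ as $(b,y)$, where $b\in[N]^{r-1}$. Let $\chi_b$ be the product of the $r-1$ signs indexed by $b$, and set

$$\varphi_j(b)=(\theta_j/\theta)\,R_{j-1}(b,y)\,\chi_b(\xi_j),\qquad|\varphi_j|\le2.$$

Given the past and the coins of round $j$, the variables $\chi_b(\xi_j)$ are orthonormal under $\mathbb P_0$. So for $j_1,\dots,j_{p-1}<j$,

$$\mathbb E_0\big(\operatorname{avg}_b\varphi_{j_1}\cdots\varphi_{j_{p-1}}\varphi_j\big)^2\le4^pN^{1-r}.$$

Let $\mathcal G$ be the event that these squares sum to at most 1, over all $i$, $y$ and all such tuples. By Markov's inequality,

$$\mathbb P_0(\mathcal G^c)\le r4^pN^{p+2-r}\le CN^{-2}.$$

On $\mathcal G$ we can imitate the usual moment bound for martingales. For a unit vector $\lambda\in\mathbb R^J$, put $Y_j=\sum_{u\le j}\lambda_u\varphi_u$ and $\Lambda=\max_j\operatorname{avg}_bY_j^p$. Taylor expansion gives

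$$Y_j^p\le Y_{j-1}^p+p\lambda_jY_{j-1}^{p-1}\varphi_j+C\lambda_j^2\big(Y_{j-1}^{p-2}+1\big).$$

Average over $b$ and sum over $j$. After expanding $Y_{j-1}^{p-1}$, Cauchy–Schwarz and the definition of $\mathcal G$ bound the total of the middle terms by $p$. Hence $\Lambda\le p+C(\Lambda^{1-2/p}+1)$, and so $\Lambda\le C$.

Now apply Hölder's inequality and take the supremum over $\lambda$. On $\mathcal G$, every set $B\subseteq[N]^{r-1}$ of density $\beta$ satisfies

$$\sum_j\big(\operatorname{avg}_b\mathbf 1_B\varphi_j\big)^2\le C\beta^{2-4/r}. \tag{5}$$

**Step 2: few keys have a large ratio.** Call a state $v$ *regular* at time $j$ if

$$\mathbb P_0(v_j=v)\ge4^{-S'}\quad\text{and}\quad\mathbb P_0(\mathcal G^c\mid v_j=v)\le1/N.$$

The state $v_j$ is irregular with probability at most $2^{-S'}+C/N\le C/N$.

Fix a regular $v$. Let $A$ be the set of keys with $R_j(a)>1+\delta/4$ at $v$, and let $\mu$ be its density. We claim that

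$$\mu\le C(\eta/\delta^2)^{r/5}. \tag{6}$$

Assume $\mu>0$. Call $y$ *heavy* for coordinate $i$ if the slice $\{a\in A:a_i=y\}$ has density greater than $2\mu^{1-1/r}$ in $[N]^{r-1}$. At most a $\mu^{1/r}/2$ fraction of values are heavy for each coordinate. The keys that are heavy in every coordinate thus have density at most $\mu/2^r$.

Consequently, for some $i$, the set $A'=\{a\in A:a_i\text{ is not heavy}\}$ has density at least $\mu/(2r)$. Regard $A'$ as fixed, and define the random variable

$$Z=\sum_{u\le j}\theta_u\operatorname{avg}_a\big[\mathbf 1_{A'}(a)R_{u-1}(a)\chi_a(\xi_u)\big].$$

By (4),

$$\delta\mu/(8r)\le\mathbb E_0[Z\mid v_j=v]. \tag{7}$$

Write $Z=\sum_{u,y}w_{u,y}\,\xi_u(i,y)$, where

$$w_{u,y}=\frac\theta N\operatorname{avg}_b\big[\mathbf 1_{A'}(b,y)\varphi_u(b)\big]$$

and $\varphi_u$ is defined using $(i,y)$. The coefficients of round $u$ depend only on the past, the current coins, and the signs outside coordinate $i$. Therefore $\mathbb E_0\exp(\lambda Z-\lambda^2\sum w_{u,y}^2/2)\le1$ for every $\lambda>0$.

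Let $\beta_y$ be the density of the slice of $A'$ at $y$. These densities average at most $\mu$, and each is at most $2\mu^{1-1/r}$. On $\mathcal G$, (5) gives

$$\sum_{u,y}w_{u,y}^2\le\frac{C\theta^2}{N}\operatorname{avg}_y\beta_y^{2-4/r}\le V:=\frac{C\theta^2}{N}\mu^{2-5/r}.$$

It follows that $\mathbb E_0\exp(\lambda\mathbf 1_{\mathcal G}Z)\le2e^{\lambda^2V/2}$. By Jensen's inequality and regularity,

$$\mathbb E_0[\mathbf 1_{\mathcal G}Z\mid v_j=v]\le\inf_{\lambda>0}\Big(\frac{\ln(2\cdot4^{S'})}\lambda+\frac{\lambda V}2\Big)\le C\sqrt\eta\,\mu^{1-5/(2r)}.$$

We always have $|Z|\le2\theta N\mu$. So $\mathcal G^c$ contributes at most $2\theta\mu\le2\sqrt\eta\,\mu$ to the conditional expectation. Combining these bounds with (7) gives $\mu^{5/(2r)}\le C\sqrt\eta/\delta$, which is (6).

**Step 3: charging failures to reads.** Let $I_j(a)$ indicate that all $r$ signs of $a$ are read in round $j$. Given everything the program has seen, unread signs are uniform. Hence

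$$\tilde R_j(a)=\mathbb E_0[R_{j-1}(a)+X\mid v_j],\qquad X=R_{j-1}(a)\,\theta_j\,\chi_a(\xi_j)\,I_j(a).$$

For the same reason, $X$ has mean zero given $v_{j-1}$. Also $|X|\le2\theta I_j(a)\le\delta/4$.

Let $\psi(x)=(x-1-\delta/2)_+^2$. Jensen's inequality and Taylor expansion give

$$\mathbb E_0\psi(\tilde R_j(a))\le\mathbb E_0\psi(R_{j-1}(a))+4\theta^2\,\mathbb E_0\big[I_j(a)\mathbf 1\{R_{j-1}(a)>1+\delta/4\}\big].$$

Since $\psi'(1+\delta)=\delta$, clipping lowers $\psi$ by at least $\delta(\tilde R_j(a)-R_j(a))$. Telescoping and using (3),

$$\delta\,\mathbb P_a(F)\le4\theta^2\sum_j\mathbb E_0\big[I_j(a)\mathbf 1\{R_{j-1}(a)>1+\delta/4\}\big].$$

Suppose round $j$ reads $\rho_jN$ signs. Then $\operatorname{avg}_aI_j(a)\le\rho_j^r$. If $v_{j-1}$ is regular, the average over $a$ of the last bracket is at most

$$\min\{\mu,\rho_j^r\}\le\mu^{1-1/r}\rho_j\le C(\eta/\delta^2)^{r/6}\rho_j,$$

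by (6) and $(r-1)/5\ge r/6$. Finally, $\sum_j\rho_j\le Q/N$, and irregular states contribute at most $J\cdot C/N\le C$ to the sum. ∎

## C Proofs of Theorems 1 and 2

We use the following form of the standard bound for a single search.

**Lemma 3.** *A procedure adaptively reads at most $q$ of the independent uniform signs $\zeta_j(x)$, where $x\in[N]$ and $j\ge1$. It may use independent side information. Let $\ell(x)$ be the running product of $1+\theta\zeta_j(x)$ over the signs of $x$ read so far. For an independent uniform $x$, the probability that $\ell(x)$ ever exceeds 2 is at most $4\theta^2q/N$.*

*Proof.* Stop the martingale $\ell(x)$ when it first exceeds 2. Its increments are at most $2\theta$ in magnitude. So $\mathbb E(\ell(x)-1)^2$ is at most $4\theta^2$ times the expected number of reads of $x$. Apply Chebyshev's inequality and average over $x$. ∎

If the signs of one $x$ instead have mean $\theta$, the transcript up to any stopping time has density $\ell(x)$ relative to the unbiased transcript. This density is at most 4 up to and including the first time it exceeds 2.

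**A common reduction.** A counter of $O(\log n)$ bits enforces the budget $Q$ on all inputs. By Lemma 1, the algorithm gives the intended answer on our random instance with probability at least $2/3-o(1)$. We call this event *success*.

Call a candidate *exposed* if it is among $s_1,\dots,s_J$. At most $kT$ candidates lie in windows. With probability $1-O(1/\log n)$, none of them is exposed, and we condition on this event. By averaging, we can fix the following while keeping the success probability at least $0.6$:

- the ordering and the algorithm's random string;
- the types of all clients, and all their randomness other than $\xi$;
- the signs of the exposed candidates at all clients.

Now each distance evaluation either returns a fixed value or is determined by one sign of the current client. In the latter case we treat it as reading that sign. The random keys and targets remain uniform among distinct unexposed members of their groups, apart from any fixed keys.

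To isolate one key or target, we condition on all the others. For each of its points, we also condition on a uniformly random set of $N$ unexposed, otherwise unused members of its group that contains that point. This is possible because $J+O(T)\le N$. The key is then uniform on a copy of $[N]^r$, or the target on a copy of $[N]$. A program as in Lemma 2 can generate all other signs with its own coins.

### C.1 Proof of Theorem 1

Use independent windows and put $q=N/(400\theta^2)$. Suppose $Q$ is below the claimed bound. Let $\varepsilon_0$ be a small constant.

We first choose a query $t$. If $\varepsilon>\varepsilon_0$, then $Q\le q$ for small enough $c$, and we take $t=1$. Otherwise we take a query whose expected number of reads is at most $Q/T\le q/100$. Let $E$ be the event that query $t$ is answered with $y_t$ after at most $q$ reads. In both cases $\Pr(E)\ge0.59$.

Define the *delayed* experiment by omitting the factor $1-\theta\chi_{W_t}$ in all rounds before query $t$. We claim that

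$$\Pr(E)\le2\Pr\nolimits_{\mathrm{delayed}}(E)+0.1. \tag{8}$$

For $t=1$ the experiments coincide. Otherwise, isolate $a=K_t$. Consider the program that runs the algorithm until query $t$ arrives and then idles, retaining the cache and the round number. Set $\theta_j=-\theta\xi_j(y_t)$ in client rounds before that moment, and $\theta_j=0$ in all other rounds.

Up to query $t$, $\mathbb P_a$ is the true experiment and $\mathbb P_0$ is the delayed one. Afterwards, both continue identically from the retained state. Here $\eta=\Theta(\varepsilon)$, and $\theta^2\le\eta$. For small enough $\varepsilon_0$ and $c$, Lemma 2 with $\delta=1$ gives (8).

In the delayed experiment, isolate $y_t$. Compare with the run in which $W_t$ is never planted, which is independent of $y_t$. Apply Lemma 3 to the rounds of query $t$, with $\zeta_j(x)=-\xi_j(x)\chi_{K_t}(\xi_j)$ and the signs of $K_t$ as side information. Stop when the query is answered, when another read would exceed the budget $q$, or when $\ell(y_t)>2$.

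The density is at most 4 up to this time. In the comparison run, the answer equals $y_t$ with probability at most $1/N$. Hence

$$\Pr\nolimits_{\mathrm{delayed}}(E)\le4\big(4\theta^2q/N+1/N\big)\le0.05.$$

By (8), $\Pr(E)\le0.2$, a contradiction. ∎

### C.2 Proof of Theorem 2

Use chained windows with

$$P=\max\Big\{1,\Big\lfloor c_1\min\{T,\varepsilon^{-r/(2r+18)}\}\Big\rfloor\Big\},\qquad q=\frac{N}{800\,r\,4^r\theta^2},$$

where $c_1$ is a small constant. Since $\Delta$ is small, $q\ge n$. It suffices to rule out $Q<Pq/2$, so suppose this inequality holds.

**Epochs.** For the analysis only, divide the run into consecutive epochs $1,\dots,P$, starting at round 1. During epoch $t$, define $\ell(x)$ for $x\in G_{t\bmod4,\,i}$ as the product of

$$1+\theta\,\xi_j(x)\,\chi_{K_{t-1}}(\xi_j)$$

over the rounds of this epoch in which $x$ is read and the client's term in (2) is the one using $D_{t\bmod4,\,i}$.

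Epoch $t$ ends after the first round in which its reads total at least $q$, or some $\ell(y_{t,i})$ exceeds 2. In the second case it ends *early*. An epoch has at most $q+n\le2q$ reads. Throughout the epoch,

$$\prod_{i=1}^r\ell(y_{t,i})\le4^r. \tag{9}$$

Let $\mathbb H_t$ be the experiment in which, for each $u\le t$, the factors of phase $u$ are omitted before epoch $u$. The factors of later phases are always present. Thus $\mathbb H_1$ is the true experiment.

**The last experiment.** In $\mathbb H_P$, nothing before epoch $t$ depends on $K_t$. During epoch $t$, the signs depend on $K_t$ only through the factors of phase $t$.

Compare with the run that omits those factors and ignores the early-ending rule in epoch $t$. That run is independent of $K_t$. By (9), until epoch $t$ ends or the algorithm halts, $\mathbb H_P$ has density at most $4^r$ relative to it. Lemma 3 gives

$$\mathbb H_P(\text{epoch }t\text{ ends early})\le4^r\cdot r\cdot8\theta^2q/N=1/100.$$

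If all $P$ epochs end, then more than half end early, because $Q<Pq/2$. By Markov's inequality, this has probability at most $1/50$.

Otherwise the algorithm halts before epoch $P$ ends. By the same density bound, the probability that it does so with $y_{P,1}$ in its output is at most $4^rk/N$. Therefore

$$\mathbb H_P(\text{success})\le1/50+o(1). \tag{10}$$

This settles the case $P=1$. Assume from now on that $P\ge2$, so that $\varepsilon\le(c_1/P)^{2+18/r}$.

**Adjacent experiments.** Fix $t<P$ and isolate $a=K_t$. This key plays two roles: it supplies the targets of phase $t$ and the key of phase $t+1$. Lemma 2 handles the second role. To handle the first, we put its likelihood ratios into the program's state.

The program simulates epochs $1,\dots,t-1$ as in $\mathbb H_t$. It then simulates epoch $t$ without the factors of phase $t$ and without the early-ending rule. It idles once epoch $t$ reaches $q$ reads at the end of a round, or once the algorithm halts. Its state contains:

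- the cache, the epoch and read counters, and any output;
- the round at which it began to idle;
- for each candidate $x$, two counts that determine $\ell(x)$, and the first round of the current epoch in which $\ell(x)$ exceeded 2.

This takes $S'=S+O(n\log n)=O(S)$ bits, and the program does not depend on $a$.

Before the program idles, set $\theta_j=\theta\xi_j(y_{t+1,i})$ when the client's term uses $D_{(t+1)\bmod4,\,i}$. Set $\theta_j=0$ in all other rounds. Then phase $t+1$ is present under $\mathbb P_a$ and absent under $\mathbb P_0$.

Let $j^*$ be the round at which epoch $t$ ends for key $a$, or at which the algorithm halts if that is earlier. For each $a$, the state $v_j$ determines whether $j^*=j$.

Up to round $j^*$, restoring the factors of phase $t$ during epoch $t$ turns $\mathbb P_a$ into $\mathbb H_t$, and turns $\mathbb P_0$ into $\mathbb H_{t+1}$. A client that carries $W_{t,i}$ carries no factor of phase $t+1$, and no other window containing $y_{t,i}$. In both cases, therefore, the restoration multiplies the probability of a transcript by $\prod_i\ell(a_i)$.

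This multiplier is a function of $a$ and $v_{j^*}$, and by (9) it is at most $4^r$. So Lemma 2 gives, for each $a$, $j$ and $v$,

$$\mathbb H_t(j^*=j,\,v_j=v)\le(1+\delta)\,\mathbb H_{t+1}(j^*=j,\,v_j=v)+4^r\,\mathbb P_a(j^*=j,\,v_j=v,\,F).$$

After round $j^*$, the two experiments continue identically, given the keys and $(j^*,v_{j^*})$. Multiply by the common conditional probability of success, sum over $j$ and $v$, and average over the keys:

$$\mathbb H_t(\text{success})\le(1+\delta)\,\mathbb H_{t+1}(\text{success})+4^r\gamma, \tag{11}$$

where $\gamma$ is the failure bound of Lemma 2.

**Conclusion.** Take $\delta=1/P$. We have $\eta=O(\varepsilon)$, $\theta^2\le\eta$, and $\varepsilon P^2\le c_1^2P^{-18/r}$. So Lemma 2 applies when $c_1$ is small. Since $\theta^2Q/N\le P$,

$$P\gamma\le C\big[P^3(\varepsilon P^2)^{r/6}+\varepsilon P^2\big]\le Cc_1^2.$$

Iterating (11) and using (10), we obtain

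$$\mathbb H_1(\text{success})\le e\,\big(1/50+o(1)+Cc_1^2\big)<0.6$$

for small enough $c_1$. This contradicts the success probability fixed in the common reduction. Hence $Q\ge Pq/2$, which is the claimed bound. ∎
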